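# The Cost of the Second Success in Thresholded k-Armed Bandit Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of k randomized heuristics returns an acceptable solution with an unknown probability, the largest of which is $p^*$. In the worst case, finding one acceptable solution takes $k/p^*$ runs on average, and learning is of no help. We determine the worst-case expected number of runs needed to find r of them. For large k, in units of $1/p^*$, two solutions cost $k+3+o(1)$, whereas three cost $k+\Theta(k^{1/7})$. For all $2\le r\le k$ the optimal cost is $k+\Theta(r+k^{(r-2)/(3r-2)})$. We find the exact constant in the second term for every fixed r, and show that the cost is $k+(2+o(1))r$ when $k^{1/3}\ll r\ll k$.

## 1. Introduction

Consider $k\ge2$ randomized heuristics, or *arms*, for a combinatorial problem. A run, or *pull*, is a *success* if its solution exceeds a given quality threshold. Pulls of arm i succeed independently with unknown probability $p_i$, and $p^*=\max_i p_i>0$.

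Streeter and Smith (2006) distinguish two goals. If one success is enough, they observe, there is nothing to learn, because the first informative event ends the search. They therefore lower the threshold and count successes, and their guarantee applies once the count is large compared with k. We study what lies between these two cases.

**The quota problem:** Given r, choose arms so as to minimize the expected number T of pulls needed to obtain r successes.

The problem arises whenever a handful of good solutions is wanted, for example as starting points for local search. We call $p^*\mathbb E[T]$ the *cost* of a strategy on an instance, and define

$$C(k,r)=\inf_{\text{strategies}}\ \sup_{p}\ p^*\,\mathbb E[T].$$

Strategies may be randomized. They know k and r, and nothing about p. An oracle that knows the best arm pays r, while pulling arms uniformly at random pays as much as $kr$.

### 1.1. A Taxonomy of Quotas

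For $r\ge2$, put

$$\gamma=\frac{r-2}{3r-2},\qquad c_r=\Big(3-\frac2r\Big)\Big(\frac2r\Big)^{2/(3r-2)}.$$

The following table gives our answer. Limits are taken as $k\to\infty$, and the constants hidden in $\Theta$ are absolute.

| Quota | Optimal cost $C(k,r)$ |
|---|---|
| $r=1$ | $k$ |
| $r=2$ | $k+3+o(1)$ |
| $r=3$ | $k+(2.078\ldots+o(1))\,k^{1/7}$ |
| any fixed $r\ge2$ | $k+r-1+(c_r+o(1))\,k^{\gamma}$ |
| $k^{1/3}\ll r\ll k$ | $k+(2+o(1))\,r$ |
| all $2\le r\le k$ | $k+\Theta(r+k^\gamma)$ |
| all $r\ge k$ | $r+\Theta(\sqrt{kr})$ |

### 1.2. Contributions

We make two contributions. First, we give an algorithm that collects any $r=o(k)$ successes at essentially the worst-case cost of one (§4). Second, we prove lower bounds, valid for every strategy, that match its second-order term (§5).

The exponent γ comes from three competing effects. Suppose an arm that has succeeded once receives B times as many pulls as the others, and the inferior arms have total success probability $\varepsilon p^*$.

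- If the best arm succeeds unusually early, its follow-up is too short. This costs about $k/B^2$.
- Following up the successes of inferior arms costs about $2B\varepsilon$.
- The inferior arms occasionally fill the quota themselves. This saves about $k\varepsilon^r$.

The saddle value of $k/B^2+2B\varepsilon-k\varepsilon^r$ is $c_rk^\gamma$. This power of k is the price of not knowing the scale of the probabilities: if $p^*$ is known, cost $k+O(r\ln k)$ is easy to achieve (§3).

### 1.3. Related Work

The interval estimation algorithm of Streeter and Smith (2006) has regret $O(\sqrt{np^*k\ln n})$ over n pulls. After x successes in m pulls, its index is $(x+L+\sqrt{L^2+2xL})/m$, where $L=\ln(1/\delta)$. For a fixed quota, it therefore approaches round-robin as $\delta\to0$.

Other regret bounds that scale with $p^*$ are due to Auer et al. (2002) and Qin, Jun, and Zhang (2023). Audibert and Bubeck (2009) removed the logarithm from the classical minimax bound. Bounds of this kind become informative only when $np^*$ exceeds a constant multiple of k, so for $r\le k$ they can at best locate $C(k,r)$ within a constant factor. The last row of our table is the analogue of the familiar minimax rate, and the first row is elementary. To our knowledge, the other rows are new.

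Chandrasekaran and Karp (2014) search for a biased coin with known parameters, and Vaidhiyan and Sundaresan (2018) search for an odd Poisson process with unknown rates. Their goal is reliable identification, which a quota does not require.

We borrow several ideas. The index in §3 is an inflated sample mean, as studied by Cowan and Katehakis (2015). Testing an arm in stages appears in work on infinitely many arms (Bonald & Proutière 2013). The optimality of evenly spread search goes back to Koopman (1957). Averaging over a log-uniform scale is the Hunt–Stein device (Lehmann & Romano 2005).

## 2. A Continuous-Time Model

In the *Poisson model*, arm i yields successes at rate $p_i$ while it is being run. A strategy may share each instant among several arms, and T is the time of the r-th success.

**Lemma 1.** *(a) Every strategy for the Poisson model can be run on Bernoulli arms at the same cost.*

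*(b) Fix a prior on nonzero rate vectors in $[0,1]^k$. Suppose every deterministic Poisson strategy that runs exactly one arm at a time has average cost at least c. Then $C(k,r)\ge c$.*

*Proof.* (a) Simulate a Poisson clock of rate 1. At each tick, pull an arm drawn according to the current shares. Successes then have the same intensities as in the Poisson model, and the expected number of ticks is $\mathbb E[T]$.

(b) Take a Bernoulli strategy with worst-case cost $c'$. Implement each pull by running the arm until it succeeds or δ time has passed. The success probabilities are $1-e^{-\delta p_i}$, so the Poisson cost is at most $c'\delta p^*/(1-e^{-\delta p^*})\le(1+\delta)c'$. Conditioning on the strategy's random seed gives $c\le(1+\delta)c'$. Let $\delta\to0$. □

**Lemma 2.** *Let Y be a Poisson process of rate 1, let $h>0$, and let $Z_h=\sup_t t/(Y(t)+h)$. Then $\mathbb P[Z_h>1+\theta]\le e^{-\theta h}$ for all $\theta>0$.*

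*Proof.* The process $\exp((1-e^{-\theta})t-\theta Y(t))$ is a nonnegative martingale of mean 1. Because $1-e^{-\theta}\ge\theta/(1+\theta)$, it exceeds $e^{\theta h}$ whenever $t>(1+\theta)(Y(t)+h)$. Apply the maximal inequality. □

## 3. An Index Algorithm

Our algorithms charge running time to *accounts*, each belonging to one arm. An open account has an *allowance*, which grows continuously with a common *level* ℓ and may depend on past successes.

Procedure **Allocate**(r):
1. Set $\ell\leftarrow0$.
2. Until r successes have been obtained:
   - (a) If some open account has used less time than its allowance, run it.
   - (b) Otherwise raise ℓ, running all open accounts so that they keep pace with their allowances.

In Theorems 1–3, a change in the unit of time rescales the level and all allowances together. We may therefore assume in the analysis that $p_1=p^*=1$.

**Theorem 1.** *For all $r\ge2$, $C(k,r)\le(\sqrt k+\sqrt{r-1})^2$.*

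*Proof.* Let $t_i$ and $x_i$ be the running time and success count of arm i. Give the arm one account, with allowance $\ell(x_i+h)$. This amounts to running the arms that maximize $(x_i+h)/t_i$.

Whenever the level rises, $\ell=t_1/(x_1+h)\le Z_h$, where $Z_h$ is formed from arm 1. Hence $T\le Z_h(r-1+kh)$. By Lemma 2, $\mathbb E[T]\le(1+1/h)(r-1+kh)$. Take $h=\sqrt{(r-1)/k}$. □

If $p^*$ is known, we can measure time in units of $1/p^*$ and use the allowance $\ell+x_i\ln k$. Let $E_1,E_2,\dots$ be the waiting times between successes of arm 1. The level never exceeds $E_1+\sum_{j=2}^r(E_j-\ln k)_+$, whose mean is $1+(r-1)/k$. The cost is then at most $k+(r-1)(1+\ln k)$, as claimed in §1.2.

## 4. A Search, Test, and Harvest Algorithm

When $r\ll k$, we treat an arm's first success differently from its later ones.

Procedure **SearchTestHarvest**(r, A, B, h): Set $G=(k/r)^{2/3}$ and run Allocate(r) with three accounts per arm.
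1. The *search* account is always open and has allowance ℓ. Let $D(\ell)$ be the total number of search successes, over all arms, up to level ℓ.
2. The *test* account opens at the arm's first search success and closes at its own first success. Its allowance is
$$v(\ell)=B\ell+\sup_{u\le\ell}\frac{Au}{D(u)+h}.$$
3. The *harvest* account opens when the test account closes. Its allowance is $G\ell(1+y)$, where y counts its own successes.

Successes in all accounts count toward the quota.

### 4.1. A General Bound

We give each account its own independent Poisson process. Call arms $2,\dots,k$ *inferior*, and put

$$\varepsilon=\sum_{i\ge2}p_i,\qquad q=\frac{\varepsilon}{1+\varepsilon}\ge e^{-1/\varepsilon},\qquad L=\ln\frac kr,\qquad M=\frac L6.$$

The search successes of the inferior arms form a Poisson process $N(\ell)$ of rate ε. Define $\bar v$ like v, with N in place of D. Then $v\le\bar v$. Let $w(\ell)=\mathbb E[N(\ell)\bar v(\ell)]$.

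For arm 1, let τ and ξ be the first arrival times of the search and test processes. Let Z be the variable $Z_1$ of Lemma 2 for its harvest process, and let $\sigma=\inf\{\ell:v(\ell)\ge\xi\}\le\xi/B$. Past level $\max\{\tau,\sigma,Z/G\}$, the harvest account of arm 1 would be open and could never reach its allowance. The final level $\ell_{\rm end}$ therefore satisfies

$$\ell_{\rm end}\le\max\{\tau,\sigma,Z/G\}\le\bar\ell:=\max\{\tau,\xi/B,Z/G\}. \tag{1}$$

The variable $\bar\ell$ is independent of the inferior arms. For $B,G\ge1$, Lemma 2 gives

$$\mathbb P[\bar\ell\ge z]\le5e^{-z},\qquad \mathbb E[\bar\ell]\le1+\tfrac1B+\tfrac2G,\qquad \mathbb E[\bar\ell^2]\le2+O\big(\tfrac1B+\tfrac1G\big). \tag{2}$$

We also use the fact that $\mathbb E(X-\tau)_+\le\mathbb E[X^2]/2$ for any $X\ge0$ independent of τ. In particular,

$$\mathbb E(\sigma-\tau)_+\le1/B^2. \tag{3}$$

**Lemma 3.** *Let $A\ge0$, $B\ge2$ and $h\ge1$, and let $r/k\to0$ with $A+rB=o(k)$. Uniformly over instances,*

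$$\mathbb E[T]\le k+r-1+o(r)-(1-o(1))kq^r+k\,\mathbb E(\sigma-\tau)_++\mathbb E\big[(1+\bar\ell/M)\,w(\bar\ell)\big].$$

*Moreover, eventually $\mathbb E[T]\le k$ on all instances with $\varepsilon\ge r$.*

*Proof.* The expected time spent on arm 1 equals its expected number of successes, which is at most r. We bound the time spent on inferior arms account by account.

*Search.* Let ρ be the final level (possibly infinite) of the *silent run*, in which all successes of arm 1 are deleted. The silent run is independent of arm 1 and agrees with the real run below level τ. Together with (1), this gives

$$\ell_{\rm end}\le\min\{\tau,\rho\}+(\sigma-\tau)_++(Z/G-\tau)_+.$$

Put $\pi=\mathbb P[\rho<\tau]=\mathbb E[e^{-\rho}]$, so that $\mathbb E\min\{\tau,\rho\}=1-\pi$. The process N has r arrivals before τ with probability $q^r$, so $\pi\ge q^r$. Also $k\,\mathbb E(Z/G-\tau)_+=O(k/G^2)=o(r)$. The expected search time is thus at most

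$$(k-1)(1-\pi)+k\,\mathbb E(\sigma-\tau)_++o(r). \tag{4}$$

*Test.* Let $\tau_i$ and $\xi_i$ be the first arrival times of the search and test processes of arm i. Up to level ℓ, its test time is at most

$$W_i(\ell)=\mathbf 1\{\tau_i\le\ell\}\min\{\xi_i,\bar v(\ell)\}.$$

Since $\sum_{i\ge2}\mathbb E[W_i(\ell)]\le w(\ell)$, the expected test time is at most $\mathbb E[w(\bar\ell)]$.

*Harvest.* The harvest account of arm i opens no earlier than level $o_i=\inf\{\ell\ge\tau_i:\bar v(\ell)\ge\xi_i\}$. Because $\xi_i$ is exponential and independent of the search processes, $\mathbb P[o_i\le\ell]=p_i\mathbb E[W_i(\ell)]$.

Let $Y_i$ be the harvest process of arm i. Up to level ℓ, the account uses time at most

$$H_i(\ell)=\inf\{t:t\ge G\ell(1+Y_i(t))\},$$

which is independent of $o_i$. Call arm i *slow at ℓ* if $p_iG(\ell+M)<1$. For such an arm, optional stopping gives $\mathbb E[H_i(\ell)]\le G\ell/(1-p_iG\ell)$, and hence

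$$\mathbb E[\mathbf 1\{o_i\le\ell\}H_i(\ell)]\le\frac{p_iG\ell}{1-p_iG\ell}\,\mathbb E[W_i(\ell)]\le\frac\ell M\,\mathbb E[W_i(\ell)].$$

The arms that are slow at $\bar\ell$ therefore contribute at most $\mathbb E[\bar\ell\,w(\bar\ell)]/M$.

We charge the other arms against the saving $(k-1)\pi$ in (4). Let

$$\zeta=\min_{i\ge2}\max\{o_i,\ 1/(p_iG)-M\}.$$

Arms that are not slow at $\bar\ell$ use no harvest time unless $\bar\ell\ge\zeta$. The total harvest time never exceeds $Gr\bar\ell$, since each unit $G\ell$ of allowance is earned by a success. By (2), these arms contribute at most

$$5Gr\,\mathbb E[(\zeta+1)e^{-\zeta}]. \tag{5}$$

When $\zeta<\infty$, let i attain the minimum and put $\zeta'=\zeta+M+1$. Then $p_iG\zeta'\ge1+1/(\zeta+M)$. The pair $(\zeta,i)$ is independent of the harvest processes. By Lemma 2, $H_i(\zeta')=\infty$ with conditional probability at least $1-e^{-1/(\zeta+M)}\ge1/\zeta'$. On that event the silent run cannot pass level $\zeta'$. Hence

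$$\pi\ge\mathbb E[e^{-\zeta'}/\zeta'].$$

Split (5) according to whether $\zeta\le L$. It is at most

$$5Gr(L+1)\big[(L+M+1)e^{M+1}\pi+e^{-L}\big]=O(L^2e^{-L/6})\,k\pi+O(Le^{-L/3})\,r,$$

which is $o(k)\pi+o(r)$. Adding all the contributions and using $\pi\ge q^r$ proves the first claim.

Now let $\varepsilon\ge r$, so that $\pi\ge1/e$. At most r test accounts are opened, and $\bar v(\ell)\le B\ell+AZ_h/\varepsilon$, where $Z_h$ is formed from N rescaled to rate 1. The expected test and harvest times thus total at most $5rB+2A+5Gr=o(k)$. By (3) and (4), $\mathbb E[T]\le(1-1/e+1/4+o(1))k$, which is eventually below k. □

### 4.2. Fixed Quotas

**Theorem 2.** *For fixed $r\ge2$, $C(k,r)\le k+r-1+(c_r+o(1))k^\gamma$.*

*Proof.* Put $y_0=(2/r)^{3/(3r-2)}$ and $b=y_0^{-1/3}$. Take $A=0$, $h=1$ and $B=bk^{r/(3r-2)}$. By Lemma 3 we may assume $\varepsilon<r$. Write $\varepsilon=yk^{-2/(3r-2)}$. Here $w(\ell)=B\varepsilon\ell^2$, so Lemma 3, (2) and (3) give

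$$\mathbb E[T]\le k+r-1+k^\gamma\Big[\frac1{b^2}+(2+o(1))by-(1-o(1))\frac{y^r}{(1+\varepsilon)^r}+o(1)\Big].$$

Since $1+\varepsilon\le1+r$, the bracket is negative when y exceeds a constant. For bounded y we have $\varepsilon\to0$. The bracket is therefore at most $b^{-2}+\max_y(2by-y^r)+o(1)$. The maximum is attained at $y_0$, because $2b=ry_0^{r-1}$. The resulting value is $3y_0^{2/3}-y_0^r=c_r$. □

### 4.3. Growing Quotas

**Theorem 3.** *For every $\eta>0$ there are $\delta,K>0$ such that, whenever $2\le r\le\delta k$,*

$$C(k,r)\le k+(2+\eta)r+Kk^\gamma.$$

*Proof.* It suffices to take $\eta\le1$ and obtain the coefficient $2+O(\eta)$. We write K for constants that depend only on η, and take $r/k$ small in terms of η. Set

$$B=2/\eta,\qquad h=\eta^{-2},\qquad A=\max\{(1+\eta)^2r,\ k^{r/(3r-2)}\}.$$

Again we may assume $\varepsilon<r$. We bound the last two terms in Lemma 3 in three pieces, each of which uses $kq^r/4$ of the saving.

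*The delay $\sigma-\tau$.* The indicator of $\{\tau\le\ell\}$ is at most the number of search successes of arm 1 by level ℓ. A Poisson variable X of mean ℓ satisfies $\mathbb E[Xf(X)]=\ell\,\mathbb E[f(X+1)]$. Hence

$$\mathbb E(\sigma-\tau)_+=\int_0^\infty\mathbb E\big[\mathbf 1\{\tau\le\ell\}e^{-v(\ell)}\big]d\ell\le\int_0^\infty\ell e^{-B\ell}\,\mathbb E\big[e^{-A\ell/(D(\ell)+1+h)}\big]d\ell.$$

Here $D(\ell)$ is Poisson with mean $\mu=(1+\varepsilon)\ell$. If $j+1+h>(1+\eta)\mu$, then either $j\le K$ or $j\ge(1+\eta/2)\mu$. For all such j, Chernoff's bound gives $\mathbb P[D(\ell)=j]\le Ke^{-j/K}$. Separating these values of $D(\ell)$ from the rest,

$$\mathbb E(\sigma-\tau)_+\le\frac1{B^2}\exp\Big(-\frac{A}{(1+\eta)(1+\varepsilon)}\Big)+K\sum_{j\ge0}e^{-j/K}\frac{(j+1+h)^2}{A^2}.$$

If $\varepsilon>1/\eta$, the first exponential is at most $e^{-r/\varepsilon}\le q^r$. Otherwise it is at most $K/A^2$. Since $k/A^2\le k^\gamma$,

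$$k\,\mathbb E(\sigma-\tau)_+\le kq^r/4+Kk^\gamma.$$

*The part of w proportional to B.* This part is $B\varepsilon\ell^2$, and by (2) it contributes at most $K\varepsilon$. Either $K\varepsilon\le\eta r$, or $q^r\ge e^{-K/\eta}$. In the second case $K\varepsilon\le Kr\le kq^r/4$.

*The part of w proportional to A.* If $\varepsilon\le1/\eta$, we bound the supremum in $\bar v$ by $A\ell/h$. This part is then at most $A\ell^2\min\{\varepsilon,\eta\}$. If $\varepsilon>1/\eta$, we bound the supremum by $AZ_h/\varepsilon$. By the Cauchy–Schwarz inequality and Lemma 2, this part is then at most

$$\frac A\varepsilon\Big(1+\frac{\sqrt2}h\Big)\Big(\varepsilon\ell+\frac12\Big)\le(1+2\eta)A(\ell+\eta).$$

By (2), in both cases the contribution is at most $(1+O(\eta))A$, and also at most $KAq$.

If $A=(1+\eta)^2r$, the first of these bounds is $(1+O(\eta))r$. Otherwise write $q=yk^{-2/(3r-2)}$. Then

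$$KAq-kq^r/4=k^\gamma(Ky-y^r/4)\le k^\gamma\max\{K,K^2\}.$$

Substituting the three pieces into Lemma 3 completes the proof. □

## 5. Lower Bounds

By Lemma 1, we may restrict attention to deterministic Poisson strategies that run one arm at a time and have finite average cost. In each of our priors, the best arm J is uniform on $\{1,\dots,k\}$.

First let arm J have rate 1 and the others rate 0. Let $t_j$ be the time given to arm j by time t when no success occurs. The probability of no success by then is $\frac1k\sum_je^{-t_j}\ge e^{-t/k}$. Each later success takes expected time at least 1. Hence

$$C(k,r)\ge k+r-1. \tag{6}$$

For $r=1$, uniform sampling attains this bound.

To improve on (6), give arm J rate λ and the others rate $\alpha\lambda$, where $0<\alpha<1$. Let $\mathbb P_0$ be the law under which every arm has rate $\alpha\lambda$. Under $\mathbb P_0$, the successes form a Poisson process of rate $\alpha\lambda$, whatever the strategy does. The likelihood ratio of the instance $J=j$ to $\mathbb P_0$ is

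$$Q_j=\alpha^{-x_j}e^{-(1-\alpha)\lambda t_j},$$

where $t_j$ and $x_j$ are the current running time and success count of arm j.

### 5.1. Hiding the Scale

**Lemma 4.** *As $k\to\infty$, uniformly in $2\le r\le k$ and $0<\varepsilon\le1$,*

$$C(k,r)\ge k-k\varepsilon^r-5\varepsilon+(r-1)\big(1-5\varepsilon-k^{-1/6}\big)_++(3-o(1))\frac{k^{1/3}\varepsilon^{2/3}}{(1+\varepsilon)^3}.$$

*Proof.* Put $\alpha=\varepsilon/k$, $q=\varepsilon/(1+\varepsilon)$ and $\delta=k^{-1/6}$. Draw λ from $[1/\Lambda,1]$ with density $1/(\lambda\ln\Lambda)$, where Λ will be large. We may assume that the average cost is at most $5k$, since otherwise it exceeds the claimed bound.

For $s<t$, consider the history whose only success up to time t occurs at time s. Let $m=m(s,t)$ be the total time given to the successful arm by time t. This function does not depend on λ. For fixed λ, we bound the contributions to $\lambda\mathbb E[T]$ of three disjoint sets of times.

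*(i) Times at which fewer than r successes have occurred, none on J.* After x successes, at least $k-x$ arms have had none. By convexity, their ratios $Q_j$ sum to at least $(k-x)e^{-\lambda t/(k-x)}$. These histories contribute at least

$$\begin{aligned}\lambda\int_0^\infty e^{-\alpha\lambda t}\frac{(\alpha\lambda t)^x}{x!}\cdot\frac{k-x}k\,e^{-\lambda t/(k-x)}dt&=\frac{(k-x)\,\varepsilon^x}{(\varepsilon+k/(k-x))^{x+1}}\\&\ge k(1-x/k)^{x+2}(1-q)q^x\\&\ge\big(k-x(x+2)\big)(1-q)q^x.\end{aligned}$$

We have $\sum_{x\ge0}x(x+2)(1-q)q^x=2\varepsilon^2+3\varepsilon$. The sum over $x<r$ is therefore at least $k-k\varepsilon^r-5\varepsilon$.

For $x=1$ we can say more, because the unsuccessful arms share only $t-m$ time. Since

$$(k-1)e^{-\lambda(t-m)/(k-1)}\ge(k-1+\lambda m)\,e^{-\lambda t/(k-1)},$$

we gain the additional term

$$I_1=\frac{\alpha\lambda^3}k\iint_{s<t}m\,e^{-\alpha\lambda t-\lambda t/(k-1)}\,ds\,dt.$$

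*(ii) Times $t\le\delta k/\lambda$ at which exactly one success has occurred, on J.* The arm scheduled at time s is J with probability $1/k$. The history then has density $\lambda e^{-\lambda m-\alpha\lambda(t-m)}\ge\lambda e^{-\delta}e^{-\lambda m}$. These times contribute at least

$$I_2=\frac{\lambda^2e^{-\delta}}k\iint_{s<t\le\delta k/\lambda}e^{-\lambda m}\,ds\,dt.$$

*(iii) Times after the first success, when that success is on J and later than $\delta k/\lambda$.* The first success is on J and no later than $\delta k/\lambda$ with probability at most δ. It is on another arm with probability at most $\alpha\lambda\mathbb E[T]$, whose average over λ is at most $5\varepsilon$. The remaining successes take expected time at least $(r-1)/\lambda$. On average, these times contribute at least $(r-1)(1-5\varepsilon-\delta)_+$.

It remains to average $I_1+I_2$ over λ. For fixed $(s,t)$, substitute $u=\lambda t/k$. Write $a=km/t\in[0,k]$ and $\beta=\varepsilon+k/(k-1)$, and for $R>1$ define

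$$\Phi_R(a)=\int_{1/R}^R\Big(\varepsilon au^2e^{-\beta u}+ke^{-\delta}ue^{-au}\,\mathbf 1\{u\le\delta\}\Big)du.$$

When $kR\le t\le k\Lambda/R$, the range of u contains $[1/R,R]$. The average of $I_1+I_2$ is thus at least

$$\frac1{\ln\Lambda}\int_{kR}^{k\Lambda/R}\!\!\int_0^t\frac{\Phi_R(a(s,t))}{t^2}\,ds\,dt\ \ge\ \Big(1-\frac{2\ln R}{\ln\Lambda}\Big)\min_{0\le a\le k}\Phi_R(a).$$

The right side no longer depends on the strategy. Let $\Lambda\to\infty$ and then $R\to\infty$. Uniformly on $[0,k]$, $\Phi_R$ converges to

$$\Phi(a)=\frac{2\varepsilon a}{\beta^3}+ke^{-\delta}\int_0^\delta ue^{-au}du.$$

Put $a_0=(k/\varepsilon)^{1/3}$, so that $a_0\delta\ge k^{1/6}\to\infty$. For $a\ge a_0/2$, the integral is $(1-o(1))/a^2$. By the AM–GM inequality,

$$\Phi(a)\ge\frac{1-o(1)}{(1+\varepsilon)^3}\Big(2\varepsilon a+\frac k{a^2}\Big)\ge(3-o(1))\frac{k^{1/3}\varepsilon^{2/3}}{(1+\varepsilon)^3}.$$

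For $a<a_0/2$, the integral exceeds its value at $a_0/2$, so $\Phi(a)\ge(4-o(1))k^{1/3}\varepsilon^{2/3}$. □

**Theorem 4.** *For fixed $r\ge2$, $C(k,r)\ge k+r-1+(c_r-o(1))k^\gamma$. For all $2\le r\le k$, $C(k,r)\ge k+\Omega(r+k^\gamma)$.*

*Proof.* Take $\varepsilon=yk^{-2/(3r-2)}$ in Lemma 4. Then $k\varepsilon^r=y^rk^\gamma$ and $k^{1/3}\varepsilon^{2/3}=y^{2/3}k^\gamma$. The value $y=y_0$ from Theorem 2 gives the first claim.

The value $y=1/8$ gives $C(k,r)\ge k+k^\gamma/2-1$ for all $2\le r\le k$, once k exceeds an absolute constant. Together with (6), which also covers bounded k, this gives the second claim. □

### 5.2. Hiding the Best Arm Among False Leads

**Lemma 5.** *For $0<\alpha<1$, put $\kappa=1-\alpha-\alpha\ln(1/\alpha)$, $d=\alpha+(1-\alpha)/k$, and $F=\frac k\kappa\big(1-e^{-r\kappa/(kd)}\big)$. Then*

$$C(k,r)\ge r+(1-\alpha)\,\frac{k-1}k\,F\Big(\frac F{kr}\Big)^{1/(k-1)}.$$

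*Proof.* Fix $\lambda=1$. Let g and b be the expected times spent on and off arm J. Counting successes gives $r=g+\alpha b$. Hence $g\le r$, and the cost is $r+(1-\alpha)b$.

Write $\langle f\rangle=\mathbb E_0\int_0^Tf\,dt$, and let I be the arm currently running. By change of measure, $\langle Q_I\rangle=kg$ and $\langle\sum_{j\ne I}Q_j\rangle=kb$. Hölder's inequality, followed by the AM–GM inequality, gives

$$\Big\langle\prod_jQ_j^{1/k}\Big\rangle\le\langle Q_I\rangle^{1/k}\Big\langle\prod_{j\ne I}Q_j^{1/(k-1)}\Big\rangle^{(k-1)/k}\le(kr)^{1/k}\Big(\frac{kb}{k-1}\Big)^{(k-1)/k}.$$

The product on the left depends only on the total time and the total number of successes, so we can compute the left side exactly. Using $\alpha^{1-1/k}\ge d-\kappa/k$,

$$\Big\langle\prod_jQ_j^{1/k}\Big\rangle=\sum_{x<r}\frac{\alpha^{x(1-1/k)}}{d^{x+1}}\ge\frac1d\sum_{x<r}\Big(1-\frac\kappa{kd}\Big)^x\ge F.$$

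Solving for b proves the lemma. □

**Theorem 5.** *If $r/\ln k\to\infty$ and $r/k\to0$, then $C(k,r)\ge k+(2-o(1))r$. If $r\ge k$, then $C(k,r)\ge r+\sqrt{kr}/11$.*

*Proof.* For the first claim, fix $0<\eta<1$ and take $\alpha=(1-\eta)r/(kL)$, where $L=\ln(k/r)$. Then $\kappa\to1$ and $kd=(1-\eta+o(1))r/L$. It follows that $e^{-r\kappa/(kd)}=o(r/k)$ and $F=(1+o(1))k$. Moreover,

$$\frac{1-\alpha}\kappa\ge1+\alpha\ln\frac1\alpha\ge1+(1-\eta)\frac rk,\qquad\frac{k-1}k\Big(\frac F{kr}\Big)^{1/(k-1)}=1-O\Big(\frac{\ln r}k\Big).$$

Lemma 5 now gives $C(k,r)\ge r+k+(1-\eta-o(1))r$.

For the second claim, take $1-\alpha=\frac12\sqrt{k/r}$. Then $\kappa\le(1-\alpha)^2=k/(4r)$ and $d\le1$, so $F\ge7r/8$. Since $k^{1/(k-1)}\le2$, the second term in Lemma 5 is at least $\frac12\cdot\frac12\cdot\frac78\cdot\frac7{16}\sqrt{kr}>\sqrt{kr}/11$. □

This completes the table in §1.1. Theorems 2 and 4 give the rows for fixed r, and Theorems 3 and 5 give the row $k^{1/3}\ll r\ll k$. Theorems 3 and 4 give the row $2\le r\le k$, with Theorem 1 supplying the upper bound when r is a constant fraction of k. Theorems 1 and 5 give the last row.

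## Future Work

Two questions remain open.

**The remaining constants.** We have determined the second-order term only up to a constant factor when $r\to\infty$ with $r=O(k^{1/3})$, and when $r=\Omega(k)$. Near $r=k^{1/3}$ the two lower bounds of §5 have the same order, and a sharp result may need to combine them.

**Unequal run lengths.** We have charged the same price for every run. If a run of arm i takes a known time $s_i$, the Poisson model with rates $p_i/s_i$ still applies. Unknown run lengths, together with the option to abandon a run, may change the exponent γ.
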